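# Double robustness can slow the minimax rate for average causal effects in single-index models

Claude

*Autonomous unpublished manuscript*

**Abstract**: A doubly robust estimator of an average causal effect is valid when either a response model or a propensity score model is correct. We show that this protection can cost every estimator a power of the sample size $n$. Our results concern worst-case error, with bounded responses, strict overlap and models that grow with $n$. First, let the mean responses, or the inverse treatment probabilities, be linear in $p\le cn/\log n$ well-conditioned covariates whose normalized length has a bounded $q$th moment, $2\le q\le4$. Either model alone gives the rate $n^{-1/2}$, whereas the minimax rate over their union is $n^{-1/2}+(p^2/n^3)^{q/(q+4)}$. For $q=2$, doubly robust root-$n$ estimation is thus possible exactly when $p=O(n^{3/4})$. Second, let the effect be constant, and let each model have an unknown, uniformly distributed index and an unknown link with $k$ steps of equal width. If $p\ge2$, $k\ge n^{3/2}$ is even and $kp\log n=o(n^2)$, each model admits a uniformly consistent estimator, but their union admits none.

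## 1 Introduction

Observational studies with many covariates are analysed through working models for the mean responses and for the propensity score. Imputation (IMP) relies on the former and inverse probability weighting (IPW) on the latter. The augmented estimator (AIPW) of Robins, Rotnitzky and Zhao (1994) needs only one of them to be correct. In regular parametric models of fixed dimension, this protection leaves the root-$n$ rate intact. This paper shows that in larger models it can cost a power of $n$, or even consistency.

Ghosh, Ma and de Luna (2018) give the responses and the propensity score separate index models. They propose a shrinkage estimator that is meant to remain doubly robust while doing as well as imputation when the response models hold. Their theory is pointwise in the distribution, with a fixed number of covariates, and they do not expect the resulting inference to be uniform. We ask for a weak uniform version of their property: if each model alone allows a certain rate, can one estimator attain that rate under both?

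Earlier work gives positive answers under further conditions. Smucler, Rotnitzky and Robins (2019) and Tan (2020) obtain model double robustness under sparsity. Liu et al. (2017) and Newey and Robins (2018) obtain root-$n$ estimators with nearly $n$ basis functions, under bounds on the length of the basis vector. Lower bounds are known for Hölder classes (Robins et al., 2009), discrete covariates (Zeng et al., 2024), and neighbourhoods of black-box fits or classes (Jin and Syrgkanis, 2024; Bonvini et al., 2024; Gu et al., 2026). Dukes, Vansteelandt and Whitney (2021) show that doubly robust inference can lose regularity. Robins et al. (2007) discuss accepting slower rates in exchange for robustness to more than two models. To our knowledge, no earlier lower bound shows that the union of a response model and a propensity score model has a slower rate than both of its parts.

We prove such bounds for submodels of the index models of Ghosh et al. that grow with $n$, assuming bounded responses and strict overlap. Theorem 3.1 treats unknown indices with linear and inverse linear links. It finds the exact doubly robust rate under eigenvalue and moment conditions on the covariates. Theorem 3.2 finds the exact doubly robust rate for known uniform indices, unknown step links and a constant effect. Theorem 3.3 lets these indices be unknown as well, and gives a range in which each model permits uniform consistency but the union does not.

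All three lower bounds come from one example. In it, each model alone can be handled by comparing pairs of observations, while the union requires triples. The proof uses random-sign mixtures, as in Robins et al. (2009), and the principle that a sparse sample reveals only low-order coincidences (Valiant, 2011). The upper bounds adapt the double cross-fitting of Newey and Robins (2018).

## 2 Model and Dimension Reduction

We observe $n$ independent copies of $O=(X,T,Y)$, where $X\in\mathbb R^p$, $T\in\{0,1\}$, and $Y=Y_T$ is the observed potential response. Write
$$m_t(x)=E(Y\mid T=t,X=x),\qquad \pi_t(x)=\mathrm{pr}(T=t\mid X=x),\qquad \pi=\pi_1 .$$
Under strong ignorability the average causal effect is $D=E\{m_1(X)-m_0(X)\}$. The single-index models are $m_t(x)=g_t(\beta_t^{\rm T}x)$ and $\pi(x)=\eta(\alpha^{\rm T}x)$, where we absorb the logistic function into $\eta$. The law of $X$ is unknown.

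Fix $\delta\in(0,1/2)$. For a class $\mathcal M$ of laws, define the minimax error
$$r_n(\mathcal M)=\inf\Big\{r:\ \sup_{P\in\mathcal M}P(|\widehat D-D|>r)\le\delta\ \text{ for some estimator }\widehat D\Big\}.$$
Estimators may be randomized. Thus $r_n$ is the smallest half-length of a fixed-length confidence interval with uniform coverage $1-\delta$.

We also fix $K\ge8$ and $q\in[2,4]$. The positive constants $c$ and $C$, and those implied by $\asymp$, depend only on $(K,q,\delta)$. All statements are for $n$ larger than such a constant.

### 2.1 Models with Known Links

Our first response model and propensity score model are
$$m_t(X)=\beta_t^{\rm T}X,\qquad t=0,1,\tag{1}$$
$$1/\pi_t(X)=\alpha_t^{\rm T}X,\qquad t=0,1,\tag{2}$$
with unrestricted coefficients. Model (2) is the one under which least squares imputation is doubly robust in fixed dimension (Robins et al., 2007; Chattopadhyay and Zubizarreta, 2023).

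### 2.2 Models with Unknown Links

Let $k$ be even. Divide $[0,1]$ into $k$ intervals of equal length, called strata, and extend the first and last to $-\infty$ and $+\infty$. Our second pair of models is
$$\beta^{\rm T}X\sim U[0,1]\ \text{ and }\ m_0(X)\text{ depends only on the stratum of }\beta^{\rm T}X,\tag{3}$$
$$\alpha^{\rm T}X\sim U[0,1]\ \text{ and }\ \pi(X)\text{ depends only on the stratum of }\alpha^{\rm T}X,\tag{4}$$
for some $\beta$, respectively $\alpha$, in the unit ball. The $k$ values of each link are unrelated to one another. We use these models with a constant effect, so that (3) also determines the form of $m_1$.

## 3 Average Causal Effect: Estimators and Lower Bounds

### 3.1 Imputation and Weighting Estimators

Consider (1) and (2). We estimate each $E(Y_t)$ and take the difference. Fix $t$, and put $A=1\{T=t\}$ and $\widetilde X=X1\{\|X\|^2\le Kp\}$.

Split the sample into two folds of size $2N$, where $N=\lfloor n/6\rfloor$, and a third fold of size $N_3\ge n/3$. Given a fold of size $2N$ and a variable $R$, compute
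$$\theta_0=0,\qquad \theta_i=\theta_{i-1}+\frac{\widetilde X_i(R_i-A_i\widetilde X_i^{\rm T}\theta_{i-1})}{Kp},\qquad \widehat\theta=\frac1N\sum_{i=N+1}^{2N}\theta_i .\tag{5}$$
This is tail-averaged stochastic gradient descent (see Jain et al., 2018), which we use because its bias decays geometrically.

The first fold with $R=AY$ gives $\widehat\beta$. The second fold with $R=1$ gives $\widehat\alpha$. Put $\widehat m=\widehat\beta^{\rm T}X$ and $\widehat w=\widehat\alpha^{\rm T}X$, and let $\mathbb P$ denote the average over the third fold. Define
$$\mathrm{IMP}=\mathbb P\,\widehat m,\qquad \mathrm{IPW}=\mathbb P(AY\widehat w).$$

### 3.2 The Augmented Estimator

Put
$$\mu_n=(p^2/n^3)^{q/(q+4)},\qquad \chi=1\{\|X\|^2\le p\mu_n^{-2/q}\},$$
and define
$$\mathrm{AIPW}=\mathbb P\big[\chi\{\widehat m+A\widehat w(Y-\widehat m)\}\big].$$
A misspecified fit can inflate the variance of this estimator. We monitor this through
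$$V_m=N_3^{-1}\,\mathbb P(\chi\|X\|^2\widehat m^2),\qquad V_w=N_3^{-1}\,\mathbb P(\chi\|X\|^2\widehat w^2).$$
Let $\tau=C_0(1+n\mu_n^2)$, with $C_0$ a large constant. The combined estimator equals IPW if $V_m>\tau$, IMP if $V_m\le\tau<V_w$, and AIPW otherwise.

### 3.3 Matching Estimators

Consider (3) and (4), first with known indices. Let $I_{ij}^\gamma$ indicate that $\gamma^{\rm T}X_i$ and $\gamma^{\rm T}X_j$ lie in the same stratum. We use ratios of the form
$$\widehat D=\frac{\sum W\,(Y_i-Y_j)(T_i-T_l)}{\sum W\,(T_i-T_j)(T_i-T_l)}.\tag{6}$$
The two pair estimators sum over $i\ne j=l$, with $W=kI_{ij}^\beta$ or $W=kI^\alpha_{ij}$. The triple estimator sums over distinct $i,j,l$, with $W=k^2I^\beta_{ij}I^\alpha_{il}$.

When the index is unknown, keep only the first $N'$ observations, where $N'$ is Poisson with mean $n/2$. For a kernel $\phi$ let
$$U(\gamma,\phi)=\frac{4k}{n^2}\sum_{i\ne j\le N'}I^\gamma_{ij}\,\phi(O_i,O_j).$$
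The kernel $(T_i-T_j)(Y_i-Y_j)/2$ defines $\widehat\Gamma_{TY}(\gamma)$, and $\widehat\Gamma_{TT}$ and $\widehat\Gamma_{YY}$ are defined analogously.

Let $\gamma$ range over an $n^{-4}$-net of the unit ball with at most $(3n^4)^p$ points. Call $\gamma$ admissible if
$$U(\gamma,1)\le1+\xi,\qquad \xi=C_1(kp\log n/n^2)^{1/3},$$
where $C_1$ is a large constant.

Under (3), minimize $\widehat\Gamma_{YY}-2d\,\widehat\Gamma_{TY}+d^2\,\widehat\Gamma_{TT}$ over admissible $\gamma$ and $d\in[-2,2]$, and report $d$. Under (4), minimize $\widehat\Gamma_{TT}$ over admissible $\gamma$, and report $\widehat\Gamma_{TY}/\widehat\Gamma_{TT}$. An estimator that is undefined, for example because $N'>n$, is set to zero.

### 3.4 Minimax Properties

We use the following conditions.

**C1** $|Y|\le1$ and $1/K\le\pi(X)\le1-1/K$.

**C2** $E(XX^{\rm T})\preceq KI$, $\ E(\widetilde X\widetilde X^{\rm T})\succeq I/K$, and $E\|X\|^q\le Kp^{q/2}$.

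**C3** $\|X\|\le K$, and $m_1(X)-m_0(X)$ is constant.

Let $\mathcal R$ and $\mathcal P$ consist of the laws that satisfy C1, C2 and, respectively, (1) and (2). Apart from C1, the propensity score is arbitrary in $\mathcal R$, and the mean responses are arbitrary in $\mathcal P$.

**Theorem 3.1.** *If $1\le p\le n/(7K^3\log n)$, then*
$$r_n(\mathcal R)\asymp r_n(\mathcal P)\asymp n^{-1/2},\qquad r_n(\mathcal R\cup\mathcal P)\asymp n^{-1/2}+\Big(\frac{p^2}{n^3}\Big)^{q/(q+4)}.$$
*The three rates are attained by IMP, IPW and the combined estimator, respectively.*

In this range, doubly robust root-$n$ estimation is possible exactly when $p=O(n^{5/4-1/q})$. With $q=4$ there is no loss of rate, while every $q<4$ allows a polynomial loss. For $q=2$ the moment condition in C2 is redundant and the rate is $n^{-1/2}+p^{2/3}/n$. At the largest $p$ this is $n^{-1/3}(\log n)^{-2/3}$. The proof also gives the theorem for $E(Y_1)$, with (1) and (2) imposed for $t=1$ only.

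Next let $p\ge2$. Let $\mathcal R_k$ and $\mathcal P_k$ consist of the laws that satisfy C1, C3 and, respectively, (3) and (4). Let $\mathcal R_k^0$ and $\mathcal P_k^0$ be the subclasses in which $\beta$ and $\alpha$ are the first and second coordinate vectors, and both of these coordinates of $X$ are $U[0,1]$. Their joint law remains unknown.

**Theorem 3.2.** *For every even $k$ and $p\ge2$,*
$$\max\{r_n(\mathcal R^0_k),r_n(\mathcal P^0_k)\}\le C\Big(\frac1{\sqrt n}+\frac{\sqrt k}{n}\Big),\qquad r_n(\mathcal R^0_k\cup\mathcal P^0_k)\asymp\min\Big\{1,\frac1{\sqrt n}+\frac{k}{n^{3/2}}\Big\}.$$

The first bound is the rate found by Zeng et al. (2024) for homogeneous effects, and is included for comparison. For a fixed small error, either model alone needs at most order $k^{1/2}$ observations, whereas the union needs order $k^{2/3}$. If the two models share one known index, the pair estimator is itself doubly robust, by (12) below. The loss therefore comes from using separate indices.

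**Theorem 3.3.** *For even $k\ge n^{3/2}$ and $p\ge2$,*
$$\max\{r_n(\mathcal R_k),r_n(\mathcal P_k)\}\le C\Big(\frac{kp\log n}{n^2}\Big)^{1/12},\qquad r_n(\mathcal R_k\cup\mathcal P_k)\ge c .$$
*If also $kp\log n=o(n^2)$, each of $\mathcal R_k$ and $\mathcal P_k$ admits a uniformly consistent estimator of $D$, and their union does not.*

## 4 A Least Favourable Example

Let $a,b,S,Y\in\{-1,1\}$, where $a$ and $b$ are covariates and $S=2T-1$. For $0<\rho\le1/2$, define two densities with respect to the uniform law:
$$f_R=\Big(1+\frac{Sb}2+\frac{\rho Sa}2\Big)\Big(1+\frac{Ya}4\Big),\qquad f_P=(1+\rho ab)\Big(1+\frac{Sb}2\Big)(1+Ym_P),$$
where
$$m_P=\frac{a-\rho b}{4(1-\rho^2)}+\frac\rho6\Big(S-\frac b2\Big),\qquad |m_P|\le\frac58 .$$

Under $f_R$, the mean response is $a/4$ in both arms and the effect is $0$. Under $f_P$, the propensity score is $1/2+b/4$ and the effect is the constant $\rho/3$. Under both, $a$ and $b$ are marginally uniform and the propensity score lies in $[1/8,7/8]$. Also $1/6\le f_R\le4$ and $0\le f_P\le4$.

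The identities $(1+\rho ab)(a-\rho b)=(1-\rho^2)a$ and $(1+Sb/2)(S-b/2)=3S/4$ give
$$f_P-f_R=\rho\,ab\,(1+\rho SY/8).\tag{7}$$
Hence the two laws agree on $(a,S,Y)$, and also on $(b,S,Y)$. Under either law, adjusting for $a$ returns $0$ and adjusting for $b$ returns $\rho/3$. Deciding which answer is right requires information on $a$ and $b$ for the same unit.

We now make such information scarce. Take $\mu\in(0,1]$, $\epsilon_1,\epsilon_2\in[0,1/2]$ and an integer $M$ with $1\le n\mu\le M$. Partition $\{1,\dots,M\}$ into $J=\lceil n\mu\rceil$ blocks, with sizes between $M/(2J)$ and $2M/J$. Fix hidden sign vectors $\sigma,\sigma'\in\{-1,1\}^M$. Independently, each unit receives a type, labels $(u,v)$ and variables $(a,b,S,Y)$ as follows.

- With probability $\mu$ it has type 1. Then $u$ is uniform, $v$ is uniform on the block containing $u$, and $(a,b,S,Y)$ has density $f_R$ in experiment $R$ and $f_P$ in experiment $P$.
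- Otherwise it has type 0. Then $u$ and $v$ are independent and uniform, and $(a,b,S,Y)$ has density $(1+\epsilon_1aY)(1+\epsilon_2bS)$ in both experiments.

Given the type, $(a,b,S,Y)$ is independent of the labels. We observe the type, the labels and the record $(s,s',S,Y)$, where $s=a\sigma_u$ and $s'=b\sigma'_v$. Let $Q_R$ and $Q_P$ be the laws of $n$ such observations, averaged over independent uniform hidden signs.

**Lemma 4.1.** *With $\omega=n(\mu+\epsilon_1^2+\epsilon_2^2)/M$ and an absolute constant $C$,*
$$\mathrm{KL}(Q_P\,\|\,Q_R)\le C\rho^2\,n\mu\,\omega^2 .$$

Here $\omega$ measures how much the rest of the sample reveals about one hidden sign. It is squared because both signs are needed.

## 5 Discussion

The lower bounds apply to all estimators, and so to every rule that selects or shrinks between imputation and weighting. In the example, each singly robust estimator is accurate under its own model, the two disagree, and the data cannot show which model holds. The aim of the shrinkage estimator of Ghosh et al. (2018) therefore cannot always be met uniformly, even in rate. This does not contradict their pointwise results, since our models grow with $n$.

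Several restrictions remain. Theorem 3.1 uses the links in (1) and (2), and we do not claim its upper bounds for a logistic propensity score. Theorems 3.2 and 3.3 use step links, uniform indices and a constant effect. The estimators in Theorem 3.3 search a net exhaustively, and the exponent $1/12$ is not claimed to be sharp. We do not know whether a separation occurs for a fixed class of smooth links.

## Appendix

### A.1 Proof of Lemma 4.1

Let $\mathcal G$ be generated by the types and labels of all units and the records of the type 0 units. The joint law of $\mathcal G$ and the hidden signs is the same in both experiments. A type 0 record has likelihood $(1+\epsilon_1\sigma_usY)(1+\epsilon_2\sigma'_vs'S)$. Hence the hidden signs are independent given $\mathcal G$. Denote their conditional means by $\bar\sigma_u$ and $\bar\sigma'_v$.

Given $\mathcal G$, the type 1 records in different blocks are independent. Consider a block with $j$ type 1 units. Their records have density
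$$L_w=E\Big\{\prod_{i=1}^jf_w(s_i\sigma_{u_i},s_i'\sigma'_{v_i},S_i,Y_i)\,\Big|\,\mathcal G\Big\},\qquad w\in\{R,P\},$$
where the expectation is over the hidden signs, with the records held fixed.

Put $B_i=1$ if another type 1 unit has the same $u$ label as unit $i$, and $B_i=|\bar\sigma_{u_i}|$ otherwise. Define $B_i'$ in the same way from $v_i$ and $\bar\sigma'$.

Replace the factors $f_R$ by $f_P$ one at a time. By (7), the $i$th replacement changes the density by at most
$$2\rho\,|E(\sigma_{u_i}\sigma'_{v_i}G_i\mid\mathcal G)|,$$
where $G_i\in[0,4^{j-1}]$ is the product of the other factors. A hidden sign whose label is not shared does not occur in $G_i$, so its conditional mean factors out. Therefore
$$|L_P-L_R|\le2\rho\,4^{j-1}\sum_iB_iB_i'.$$
Since $L_R\ge6^{-j}$ and the Kullback–Leibler divergence is at most the chi-squared divergence,
$$\mathrm{KL}(L_P\|L_R)\le\rho^2\,96^j\,j\sum_iB_i^2B_i'^2.\tag{8}$$

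Let $\mathcal H$ be generated by the types and by the blocks of the type 1 units. The vector $\bar\sigma$ depends only on the pairs $(u,sY)$ of the type 0 units, and $\bar\sigma'$ only on their pairs $(v,s'S)$. Given $\mathcal H$, the vectors $\bar\sigma$ and $\bar\sigma'$, the type 1 labels $(u_i)$ and the type 1 labels $(v_i)$ are thus mutually independent. In particular, $B_i$ and $B_i'$ are independent given $\mathcal H$.

The divergence of a sign with mean $x$ from a fair sign lies in $[x^2/2,x^2]$. If $N_u$ type 0 units have label $u$, they supply $N_u$ conditionally independent signs with mean $\epsilon_1\sigma_u$. Given $N_u$, their mutual information with $\sigma_u$ is at most $N_u\epsilon_1^2$ and at least half the expectation of $\bar\sigma_u^2$. It follows that $E(\bar\sigma_u^2\mid\mathcal H)\le2n\epsilon_1^2/M$. Since $J\le2n\mu$,
$$E(B_i^2\mid\mathcal H)\le2n\epsilon_1^2/M+2jJ/M\le4j\omega .$$
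The same bound holds for $B_i'$.

The expectation of (8) given $\mathcal H$ is therefore at most $16\rho^2\omega^2\,96^jj^4$. The count $j$ is binomial with mean at most 2, so $E(96^jj^4)\le C$. The chain rule and summation over the $J\le2n\mu$ blocks finish the proof. ∎

### A.2 Proof of the Lower Bounds

Suppose two mixtures of $n$-sample laws from $\mathcal M$ have effects $0$ and $\Delta$, and their total variation distance is less than $1-2\delta$. Then $r_n(\mathcal M)\ge\Delta/2$. Indeed, a smaller error would give a test with both error probabilities at most $\delta$. By Pinsker's inequality, it suffices to make the divergence a small constant.

*The term $n^{-1/2}$.* Take $\pi=1/2$, $Y\in\{-1,1\}$, $m_0=0$, and $m_1$ equal to $0$ or $cn^{-1/2}$. For Theorem 3.1, let $X$ consist of a constant 1 and independent fair signs. For Theorem 3.2, let it consist of two independent uniform coordinates and zeros. These laws lie in both models, and their $n$-sample divergence is at most $c^2$.

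*Theorem 3.1.* We may assume $\mu_n\ge n^{-1/2}$. Set
$$\mu=\mu_n,\qquad M=\lfloor(p-1)/2\rfloor,\qquad \epsilon=\mu^{1/q},\qquad \epsilon_1=\epsilon/4,$$
and let $\epsilon_2\in(0,1/2)$ solve $\epsilon_2/(1-\epsilon_2^2)=2\epsilon/3$. For large $n$ we have $\sqrt n\le n\mu\le p^{2/3}\le M$ and $\mu\le1/2$. Also $\mu\le\epsilon^2$.

With $e_1,\dots,e_M$ the standard basis of $\mathbb R^M$, let
$$X=\big(x_0,\ \ell\sqrt M\,s\,e_u,\ \ell\sqrt M\,s'e_v\big),\qquad (x_0,\ell)=\begin{cases}\big((1-\epsilon_2^2)^{-1},\,1\big)&\text{for type 0},\\(4/3,\ 1/\epsilon)&\text{for type 1}.\end{cases}$$
Append an independent fair sign if $p$ is even. The vector $X$ determines the type, the labels and $(s,s')$.

Fix the hidden signs. Condition C1 holds by Section 4. To check C2, note that $u$ and $v$ are each uniform given the type, and that $E\ell^2\le2$ and $E\ell^q\le2$.

- Each of the at most four parts of $X$ has second moment matrix at most $2I$. Hence $E(XX^{\rm T})\preceq8I$.
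- Since $\|X\|^2\le2\ell^2p$, we have $E\|X\|^q\le8p^{q/2}$.
- Type 0 has probability at least $1/2$. Given this type, $\widetilde X=X$ and its second moment matrix is diagonal with entries at least 1. Hence $E(\widetilde X\widetilde X^{\rm T})\succeq I/2$.

Both $\ell a=\ell s\sigma_u$ and $\ell b=\ell s'\sigma'_v$ are linear in $X$. For units of either type,
$$m_t(X)=\frac{\epsilon\ell a}4\quad\text{in experiment }R,\qquad \frac1{\pi_t(X)}=2x_0-\frac43(2t-1)\epsilon\ell b\quad\text{in experiment }P.$$
So experiment $R$ lies in $\mathcal R$ and has $D=0$, while experiment $P$ lies in $\mathcal P$ and has $D=\mu\rho/3$. The values of $E(Y_1)$ are $0$ and $\mu\rho/6$.

Here $\omega\le Cn\epsilon^2/p$, so Lemma 4.1 bounds the divergence by
$$C\rho^2n^3\mu^{1+4/q}/p^2=C\rho^2 .$$
A small constant $\rho$ gives $r_n(\mathcal R\cup\mathcal P)\ge c\mu_n$.

*Theorems 3.2 and 3.3.* We may assume $k\ge2n$, since otherwise $k/n^{3/2}\le2n^{-1/2}$. Take $\mu=1$, $\epsilon_1=\epsilon_2=0$ and $M=k/2$. Number the strata by $\{1,\dots,M\}\times\{-1,1\}$.

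Draw the first coordinate of $X$ uniformly from stratum $(u,s)$ and the second from stratum $(v,s')$, and set the others to zero. Both coordinates are then $U[0,1]$. Experiment $R$ lies in $\mathcal R_k^0$ with $D=0$, and experiment $P$ lies in $\mathcal P_k^0$ with $D=\rho/3$.

Lemma 4.1 bounds the divergence by $C\rho^2n^3/k^2$. Taking $\rho=c\min(1,k/n^{3/2})$ proves the lower bound of Theorem 3.2. That of Theorem 3.3 follows because its classes are larger. ∎

### A.3 Proof of Properties of IMP, IPW and AIPW

Fix the arm $t$, and write $m=m_t(X)$, $w=1/\pi_t(X)$, $\beta=\beta_t$ and $\alpha=\alpha_t$. By C2 and the Cauchy–Schwarz inequality, any function $G$ of one observation satisfies
$$\|E(XG)\|^2\le KE(G^2),\qquad\text{and}\qquad E\|\mathbb P(XG)\|^2\le K+Kp/N_3\le C\ \text{ if }|G|\le1.\tag{9}$$

**Lemma A.1.** *Assume C1, C2 and the bound on $p$ in Theorem 3.1. Then $E\|\widehat\beta\|^2+E\|\widehat\alpha\|^2\le C$. Under (1), $E(\widehat\beta-\beta)(\widehat\beta-\beta)^{\rm T}\preceq CI/n$. Under (2), the same bound holds for $\widehat\alpha-\alpha$.*

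*Proof.* Put $H=A\widetilde X\widetilde X^{\rm T}$ and $\Sigma=EH\succeq I/K^2$. Define
$$\theta^*=\Sigma^{-1}E(\widetilde XR),\qquad \varepsilon=R-A\widetilde X^{\rm T}\theta^*,\qquad \Omega=E(\varepsilon^2\widetilde X\widetilde X^{\rm T}).$$
Then $E(\widetilde X\varepsilon)=0$, and (9) gives $\|\theta^*\|\le C$. Hence $E\varepsilon^2\le C$ and $\mathrm{tr}\,\Omega\le Cp$. If the relevant model holds, $\theta^*$ is its coefficient vector and $|\varepsilon|\le K$, so the operator norm satisfies $\|\Omega\|\le K^3$.

Let $h=1/(Kp)$ and $\kappa=h/K^2$. Since $0\preceq hH\preceq I$,
$$E(I-hH)^2\preceq I-h\Sigma\preceq(1-\kappa)I .$$
Write the iterates in (5) as $\theta_i-\theta^*=y_i+z_i$, where $y_0=-\theta^*$, $z_0=0$ and
$$y_i=(I-hH_i)y_{i-1},\qquad z_i=(I-hH_i)z_{i-1}+h\widetilde X_i\varepsilon_i .$$
For $i>N$, the bound on $p$ gives $E\|y_i\|^2\le Ce^{-\kappa N}\le C/n$.

The vector $z_{i-1}$ has mean zero and is independent of observation $i$. Hence $Z_i=E(z_iz_i^{\rm T})$ satisfies
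$$Z_i=E\{(I-hH)Z_{i-1}(I-hH)\}+h^2\Omega .$$
By induction, $\|Z_i\|\le h^2\|\Omega\|/\kappa$ and $\mathrm{tr}\,Z_i\le h^2\,\mathrm{tr}\,\Omega/\kappa\le C$. The trace bound proves the first assertion.

For $j\ge i$ we have $E(z_jz_i^{\rm T})=(I-h\Sigma)^{j-i}Z_i$. The tail average $\bar z$ therefore satisfies
$$\|E(\bar z\bar z^{\rm T})\|\le\frac{2}{N\kappa}\cdot\frac{h^2\|\Omega\|}{\kappa}=\frac{2K^4\|\Omega\|}N .$$
Together with the bound on $y_i$, this proves the other assertions. ∎

*IMP and IPW.* Under (1) and (2), respectively,
$$\mathrm{IMP}=\mathbb Pm+(\widehat\beta-\beta)^{\rm T}\mathbb PX,\qquad \mathrm{IPW}=\mathbb P(AYw)+(\widehat\alpha-\alpha)^{\rm T}\mathbb P(XAY).$$
Each first term averages bounded variables with mean $E(Y_t)$.  By independence of the folds, Lemma A.1 and (9), each second term has second moment at most $C/n$. Chebyshev's inequality gives the rate $n^{-1/2}$.

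*The combined estimator.* Suppose (1) holds. For fixed $x$ in the support, Lemma A.1 gives $E(\widehat\beta^{\rm T}x)^2\le2+C\|x\|^2/n$. By C2,
$$E(\chi\|X\|^4)\le Kp^2\mu_n^{1-4/q}=Kn^3\mu_n^2 .$$
Consequently $EV_m\le C(1+n\mu_n^2)$ and $\mathrm{pr}(V_m>\tau)\le C/C_0$. Outside this event the estimator is IMP, or it is AIPW and $V_w\le\tau$.

Write
$$\mathrm{AIPW}=\mathbb P\big[\chi\{m+A\widehat w(Y-m)\}\big]+(\widehat\beta-\beta)^{\rm T}\,\mathbb P\{\chi X(1-A\widehat w)\}.\tag{10}$$
Given $\widehat\alpha$, the first term has mean $E(\chi m)$ and variance at most $C(1+\|\widehat\alpha\|^2)/n$. Moreover, $|E(\chi m)-E(Y_t)|\le\mathrm{pr}(\chi=0)\le K\mu_n$.

For the second term, condition on $\widehat\alpha$, enumerate the third fold, and put
$$\zeta_i=\chi_iA_iX_i\widehat w_i\;1\Big\{\sum_{j\le i}\chi_j\|X_j\|^2\widehat w_j^2\le N_3^2\tau\Big\}.$$
Always $\sum_i\|\zeta_i\|^2\le N_3^2\tau$. By (9), the conditional mean of $\zeta_i$ given the earlier observations has norm at most $K\|\widehat\alpha\|$. Separating these means from the martingale differences gives
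$$E\Big(\big\|N_3^{-1}\textstyle\sum_i\zeta_i\big\|^2\,\Big|\,\widehat\alpha\Big)\le2K^2\|\widehat\alpha\|^2+2\tau .$$
On $\{V_w\le\tau\}$ all the truncating indicators equal one. Using (9) again,
$$E\big[\|\mathbb P\{\chi X(1-A\widehat w)\}\|^2\,1\{V_w\le\tau\}\big]\le C(1+\tau).$$
Since $\widehat\beta$ is independent of the other folds, the second term of (10) has second moment at most $C(1+\tau)/n$ on this event. Choose $C_0$ large and apply Markov's inequality. The combined estimator then has error at most $C(n^{-1/2}+\mu_n)$ with probability at least $1-\delta/2$.

Now suppose (2) holds. Since $|w|\le K$, the same calculation gives $\mathrm{pr}(V_w>\tau)\le C/C_0$. Outside this event the estimator is IPW, or it is AIPW and $V_m\le\tau$. Replace (10) by
$$\mathrm{AIPW}=\mathbb P\big[\chi\{\widehat m+Aw(Y-\widehat m)\}\big]+(\widehat\alpha-\alpha)^{\rm T}\,\mathbb P\{\chi XA(Y-\widehat m)\}.\tag{11}$$
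Given $\widehat\beta$, the first term again has mean $E(\chi m)$, and variance at most $C(1+\|\widehat\beta\|^2)/n$. The second is bounded as before, with $\widehat m$ in place of $\widehat w$ in $\zeta_i$. Adding the errors of the two arms completes the proof of Theorem 3.1. ∎

### A.4 Proof of Properties of Matching with Known Indices

Put $Z=Y-DT$. By C3, $E(Z\mid X,T)=m_0(X)$. Whether or not $j=l$,
$$E\{(Z_i-Z_j)(T_i-T_l)\mid X_1,\dots,X_n\}=\{m_0(X_i)-m_0(X_j)\}\{\pi(X_i)-\pi(X_l)\}.\tag{12}$$
This vanishes under (3) when $I^\beta_{ij}=1$, and under (4) when $I^\alpha_{il}=1$.

Divide both sums in (6) by their number of terms. The numerator minus $D$ times the denominator then has mean zero. This holds for each pair estimator under its own model, and for the triple estimator under either model.

Uniformity of the indices gives $EW=1$. Also $(T_i-T_j)(T_i-T_l)=1\{T_j=T_l\ne T_i\}$, so by C1 the denominator has mean at least $K^{-2}$.

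Both quantities are U-statistics with kernels bounded by $CW$. The conditional mean of $W$ given any one of its observations is 1. Given any two, it is at most $k$ and has mean 1, so its second moment is at most $k$. For triples, $EW^2=k^2$. Hoeffding's variance formula bounds the variances by
$$C\Big(\frac1n+\frac k{n^2}\Big)\ \text{ for pairs},\qquad C\Big(\frac1n+\frac k{n^2}+\frac{k^2}{n^3}\Big)\le C'\Big(\frac1n+\frac{k^2}{n^3}\Big)\ \text{ for triples}.$$
When the relevant bound is below a small constant, Chebyshev's inequality keeps the denominator above $K^{-2}/2$ and gives the stated rate. Otherwise use $\widehat D=0$ and $|D|\le2$. This completes the proof of Theorem 3.2. ∎

### A.5 Proof of Properties of Matching with Unknown Indices

We may assume that $\xi$ is below a small constant, since otherwise the bound is trivial. Then $k\le n^2$, and $k\ge n^{3/2}$ gives $\xi k\ge n$. We analyse an exact Poisson sample, as $\mathrm{pr}(N'>n)\to0$. All probability statements are uniform over the model.

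Let $\gamma^*$ be the true index vector of the model under consideration. Let $\Gamma(\gamma)$ be the expected covariance matrix of $(T,Y)$ given the stratum of $\gamma^{\rm T}X$. We first show that, with probability tending to one,
$$\max\big|\widehat\Gamma(\gamma)-\Gamma(\gamma)\big|\le C\sqrt\xi\tag{13}$$
for every admissible $\gamma$ in the net, and for $\gamma^*$ if it is admissible. The maximum is over matrix entries.

Fix $\gamma$. Using independent random labels, split each stratum of probability $\varpi$ into $\max(1,\lceil\xi k\varpi\rceil)$ equally likely cells. There are $k'\le k(1+\xi)$ cells in all. Write their probabilities as $y_c/k$, so that $y_c\le1/\xi$ and $\sum_cy_c=k$.

Let $U'(\gamma,\phi)$ count only pairs in the same cell. For $0\le\phi\le4$, we have $U'\le U$, and $U'$ is a sum of independent nonnegative cell contributions $W_c$. A cell count $N_c$ is Poisson with mean $\lambda_c=ny_c/(2k)\le1$, so $E\{N_c(N_c-1)\}^2\le7\lambda_c^2$. Therefore
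$$\sum_cEW_c^2\le Cn^{-2}\sum_cy_c^2\le\frac{Ck}{\xi n^2}.$$

For independent nonnegative variables, Maurer's (2003) inequality states that
$$\mathrm{pr}\Big\{\sum_c(W_c-EW_c)\le-x\Big\}\le\exp\Big\{-\frac{x^2}{2\sum_cEW_c^2}\Big\}.$$
Hence $U\ge EU'-\xi$ except with probability $\exp(-c\xi^3n^2/k)$.

Apply this to the kernels $1$ and $2\pm\phi$, where $\phi$ is any of the three kernels defining $\widehat\Gamma$; note that $|\phi|\le2$. For large $C_1$, a union bound makes these inequalities hold simultaneously over the net and $\gamma^*$, with probability tending to one.

On this event, admissibility implies $k^{-1}\sum_cy_c^2=EU'(\gamma,1)\le1+2\xi$. Thus
$$k^{-1}\sum_c(y_c-1)^2\le(1+2\xi)-2+k'/k\le3\xi,\qquad\text{and so}\qquad k^{-1}\sum_c|y_c^2-y_c|\le C\sqrt\xi .$$
Let $\bar\phi_c$ be the mean of $\phi$ for two independent observations from cell $c$. Splitting does not change the conditional laws, so the corresponding entry of $\Gamma(\gamma)$ is $\Gamma_\phi=k^{-1}\sum_cy_c\bar\phi_c$. Since $EU'(\gamma,2\pm\phi)=k^{-1}\sum_cy_c^2(2\pm\bar\phi_c)$, we obtain
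$$2U(\gamma,1)\pm U(\gamma,\phi)\ge2\pm\Gamma_\phi-C\sqrt\xi .$$
Combining this with $U(\gamma,1)\le1+\xi$ proves (13).

At $\gamma^*$ the strata are equally likely, so $U(\gamma^*,1)$ has mean 1 and variance at most $Ck/n^2=o(\xi^2)$. Hence $\gamma^*$ is admissible with probability tending to one. The nearest net point moves each index value by at most $Kn^{-4}$. It therefore assigns all observations to the same strata as $\gamma^*$, except with probability $O(nk\cdot n^{-4})=O(1/n)$. In each minimization we may thus compare the minimizer with $\gamma^*$.

*The response model.* Since $\mathrm{cov}(Z,T\mid X)=0$, every $\gamma$ and $d$ satisfy
$$\Gamma_{YY}-2d\,\Gamma_{TY}+d^2\Gamma_{TT}\ \ge\ E\,\mathrm{var}(Y-dT\mid X)=E\,\mathrm{var}(Z\mid X)+(d-D)^2E\{\pi(1-\pi)\}.$$
Under (3), equality holds at $(\gamma^*,D)$. By (13) and C1, the empirical minimizer satisfies $(\widehat D-D)^2\le C\sqrt\xi$.

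*The propensity score model.* For every $\gamma$,
$$\Gamma_{TT}=E\{\pi(1-\pi)\}+E\,\mathrm{var}(\pi\mid\text{stratum}),\qquad \Gamma_{TY}-D\,\Gamma_{TT}=E\,\mathrm{cov}(\pi,m_0\mid\text{stratum}).$$
Under (4), $E\,\mathrm{var}(\pi\mid\text{stratum})$ vanishes at $\gamma^*$. By (13), it is at most $C\sqrt\xi$ at the selected index. The Cauchy–Schwarz inequality then gives $|\Gamma_{TY}-D\Gamma_{TT}|\le C\xi^{1/4}$ there. Since $\Gamma_{TT}\ge1/(2K)$, another use of (13) yields $|\widehat D-D|\le C\xi^{1/4}$.

In both models the error is at most $C(kp\log n/n^2)^{1/12}$ with probability tending to one, uniformly. This completes the proof of Theorem 3.3. ∎
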